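\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\alg}{\textsc{Torrent}-FC}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{defn}[lem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Convergence of Trimmed Least Squares via a Scalar Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Bhatia, Jain and Kar that \alg, which alternates least squares with hard thresholding of residuals, recovers a linear model at a geometric rate from adversarially corrupted responses. We give a proof of a few lines, based on the inequality $v(b-v)\le b^2/4$. It shows that for \emph{every} data matrix, the new squared error on the clean points that were kept is at most half the old squared error on the points that were misclassified. The theorem follows by applying its hypotheses to the two sides.

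We also give a short proof of the accompanying guarantee for Gaussian designs. There the same inequality raises the tolerated fraction of corruptions from $1/65$ to $1/10$.
\end{abstract}

\begin{flushright}
\begin{minipage}{0.67\linewidth}
\emph{``The method of Least Squares is seen to be our best course when we have thrown overboard a certain portion of our data\,\dots''}

\hfill F.~Y.~Edgeworth, 1887.
\end{minipage}
\end{flushright}

\section{Introduction}

In robust regression with corrupted responses, one observes $X=[\x_1,\dots,\x_n]\in\R^{p\times n}$ and
\begin{equation}\label{eq:model}
\y=X^\top\w^*+\bb,\qquad \norm{\bb}_0\le\alpha n,
\end{equation}
and has to find $\w^*$. The vector $\bb$ is chosen by an adversary who knows $X$ and $\w^*$. A classical approach is to fit by least squares, set aside the $\beta n$ points with the largest residuals, and fit again \cite{R84,RV06}. Bhatia, Jain and Kar \cite{BJK15} call this iteration \alg. Their main result, Theorem~3 of \cite{BJK15}, says that it converges geometrically to $\w^*$ if $\beta\ge\alpha$ and $(1+\sqrt2)\Lambda_\beta<\lambda_{1-\beta}$. The two constants are recalled in Definition~\ref{def:ssc}. An exposition is given in \cite{JK17}.

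The proof in \cite{BJK15} expresses each iterate through an inverse Gram matrix and substitutes this into the thresholding inequality. It then bounds two products of matrices, solves a quadratic inequality for the amount of corruption in the active set, and converts the result into a bound on the parameter error. Appendices A and F of that paper treat variants of the problem without inverting a matrix, but need the constants $16$ and $4$ in place of $1+\sqrt2$.

Shen and Sanghavi \cite{SS19a,SS19b} track the parameter error directly. Their one-step bound for mixed regression \cite[Theorem~4]{SS19b} already has the better factor $2\Lambda_\beta/\lambda_{1-\beta}$. This argument, also written out by Yuan and Liang \cite{YL20}, is the most direct earlier one that we know. It again starts from the inverse Gram matrix. It then matches the wrongly kept points with the wrongly discarded ones, and bounds the spectral norm of a signed cross-product matrix built from the matching.

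\textbf{Our Contributions}: We prove the theorem from the following fact. Let $S$ be the active set, let $G$ be a clean set of the same size, and let $u_i$ and $v_i$ be the prediction errors at $\x_i$ before and after refitting. Then
\[
\sum_{i\in S\cap G}v_i^2\ \le\ \frac12\sum_{i\in S\triangle G}u_i^2 .
\]
This simplifies the earlier arguments in three ways: a) it concerns only real numbers, so there is no matrix inverse, matching or operator norm estimate; b) no cross term survives, so there is no Cauchy--Schwarz step and no quadratic to solve; c) it needs no assumption on $X$, so the hypotheses are only substituted into its two sides.

The comparison of $S\setminus G$ with $G\setminus S$ is common to the earlier proofs, and the choice of potential and the constant $2$ are due to Shen and Sanghavi. What we believe is new is the displayed inequality, and the use of $v(b-v)\le b^2/4$ to obtain it. For Gaussian designs it gives recovery for all $\beta\le1/10$, compared with $\beta<1/65$ in \cite[Theorem~4]{BJK15}. Other algorithms, such as $L_1$ regression \cite{KP19}, are known to tolerate more. We do not treat the gradient, hybrid, sparse or dense-noise extensions in \cite{BJK15}.

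\textbf{Paper Organization}: Sections~\ref{sec:form} and~\ref{sec:method} recall the assumptions and the algorithm. Section~\ref{sec:conv} contains the whole proof of the main theorem, which relies on no outside result. The appendices deal with random designs.

\section{Problem Formulation}\label{sec:form}

We work in the model \eqref{eq:model} with a thresholding parameter $\beta\in(0,1)$, $\beta\ge\alpha$. As in \cite{BJK15}, $k=\beta n$ is an integer. Since $\bb$ has at most $k$ nonzero entries, we can fix a set
\[
G\subset[n]\quad\text{with}\quad |G|=n-k\quad\text{and}\quad b_i=0\ \text{ for all } i\in G .
\]
For $T\subseteq[n]$, the matrix $X_T$ has the columns $\x_i$, $i\in T$.

\begin{defn}[SSC and SSS \cite{BJK15}]\label{def:ssc}
The matrix $X$ has \emph{subset strong convexity} (SSC) constant $\lambda_\gamma$ and \emph{subset strong smoothness} (SSS) constant $\Lambda_\gamma$ at level $\gamma$ if all eigenvalues of $X_TX_T^\top$ lie in $[\lambda_\gamma,\Lambda_\gamma]$ whenever $|T|=\gamma n$.
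\end{defn}

These properties are imposed on $\Sigma_0^{-1/2}X$, for an arbitrary positive definite matrix $\Sigma_0$. Write $\lambda=\lambda_{1-\beta}$ and $\Lambda=\Lambda_\beta$ for its constants, and put $\norm{\z}_{\Sigma_0}=\|\Sigma_0^{1/2}\z\|_2$. Since $\ip{\x_i}{\z}=\ip{\Sigma_0^{-1/2}\x_i}{\Sigma_0^{1/2}\z}$, the definition says that for all $\z\in\R^p$,
\begin{equation}\label{eq:ssc}
\sum_{i\in T}\ip{\x_i}{\z}^2\ge\lambda\norm{\z}_{\Sigma_0}^2\ \ \text{if }|T|\ge n-k,
\qquad
\sum_{i\in T}\ip{\x_i}{\z}^2\le\Lambda\norm{\z}_{\Sigma_0}^2\ \ \text{if }|T|\le k .
\end{equation}

\section{\alg: The Fully Corrective Thresholding Method}\label{sec:method}

\begin{defn}[\alg\ \cite{BJK15}]
Start from $\w^0=\mathbf 0$ and $S_0=[n]$. For $t=0,1,2,\dots$:
\begin{enumerate}
\item let $\w^{t+1}$ minimize $\sum_{i\in S_t}(y_i-\ip{\x_i}{\w})^2$ over $\w\in\R^p$;
\item let $S_{t+1}$ consist of the $n-k$ indices with the smallest values of $|y_i-\ip{\x_i}{\w^{t+1}}|$.
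\end{enumerate}
\end{defn}

Ties may be broken in any way. In \cite{BJK15} the loop ends once the residual on the active set is small. Our bounds hold for every $t\ge1$, so the stopping rule plays no role.

\section{Convergence Guarantees}\label{sec:conv}

We begin with fixed designs.

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:ssc} holds with $2\Lambda<\lambda$. Then for every $\w^*$, every $\bb$ with $\norm{\bb}_0\le\beta n$, and every $t\ge1$, the iterates of \alg\ satisfy
\[
\norm{\w^t-\w^*}_{\Sigma_0}\le\rho^{\,t-1}\,\frac{\norm{\bb}_2}{2\sqrt\lambda},
\qquad\text{where}\quad \rho=\sqrt{\frac{\Lambda}{\lambda-\Lambda}}<1 .
\]
\end{thm}

\begin{proof}
Fix $t\ge0$ and put $S=S_t$, $u_i=\ip{\x_i}{\w^t-\w^*}$ and $v_i=\ip{\x_i}{\w^{t+1}-\w^*}$. The residuals of $\w^t$ and $\w^{t+1}$ are $b_i-u_i$ and $b_i-v_i$. The normal equations $\sum_{i\in S}(b_i-v_i)\x_i=\mathbf 0$ give $\sum_{i\in S}v_i(b_i-v_i)=0$. As $\bb$ vanishes on $G$,
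\begin{equation}\label{eq:fit}
\sum_{i\in S\cap G}v_i^2=\sum_{i\in S\setminus G}v_i(b_i-v_i)\le\frac14\sum_{i\in S\setminus G}b_i^2 .
\end{equation}
For $t=0$ we have $S\cap G=G$, so $\lambda\norm{\w^1-\w^*}_{\Sigma_0}^2\le\frac14\norm{\bb}_2^2$. This is the claim for $\w^1$.

For $t\ge1$, thresholding makes the sum of $(b_i-u_i)^2$ over $S$ at most its sum over $G$. Cancelling the common terms leaves $\sum_{i\in S\setminus G}(b_i-u_i)^2\le\sum_{i\in G\setminus S}u_i^2$. Hence, inserting $b_i^2\le2u_i^2+2(b_i-u_i)^2$ into \eqref{eq:fit},
\begin{equation}\label{eq:key}
\sum_{i\in S\cap G}v_i^2\ \le\ \frac12\sum_{i\in S\setminus G}u_i^2+\frac12\sum_{i\in G\setminus S}u_i^2 .
\end{equation}
The sets $S\setminus G$ and $G\setminus S$ have at most $k$ elements each, and the left side is a sum over $G$ minus a sum over $G\setminus S$. So \eqref{eq:ssc} gives
\[
(\lambda-\Lambda)\norm{\w^{t+1}-\w^*}_{\Sigma_0}^2\le\Lambda\norm{\w^t-\w^*}_{\Sigma_0}^2 . \qedhere
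\]
\end{proof}

This contains Theorem~3 of \cite{BJK15}. Under its hypothesis $(1+\sqrt2)\Lambda<\lambda$, we have $\rho<2^{-1/4}<e^{-1/6}$ and $\rho/(2\sqrt\lambda)\le\sqrt\Lambda/\lambda$. Therefore $\norm{\w^t-\w^*}_2\le\epsilon$ for every $t\ge2$ with
\[
t\ \ge\ 2+6\log\left(\frac{M}{\sqrt n}\,\frac{\norm{\bb}_2}{\epsilon}\right),
\qquad\text{where}\quad M=\frac1\lambda\sqrt{\frac{n\Lambda}{\lambda_{\min}(\Sigma_0)}} .
\]
This is the count $O\big(\log(\norm{\bb}_2/(\sqrt n\,\epsilon))\big)$ stated there, in which the scale factor $M$ is treated as a constant (see the last line of \cite[Appendix~B]{BJK15}). A Euclidean bound must contain such a factor: replacing $(X,\w^*)$ by $(cX,\w^*/c)$ preserves $\y$ and all active sets, and divides the errors by $c$.

\begin{remark}[Exact recovery]
There are finitely many active sets, and each determines the next iterate. Convergence therefore forces $\w^t=\w^*$ after finitely many steps.
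\end{remark}

\begin{remark}[The rate when $\Lambda/\lambda$ is small]
The proof in \cite{BJK15} yields the rate $(1+\sqrt2)\Lambda/\lambda$, which can be smaller than $\rho$. A weight in the scalar inequality removes this difference. Insert $v_ib_i\le\theta v_i^2+b_i^2/(4\theta)$, with $\theta=\lambda/(2\Lambda)$, into $\sum_{i\in S}v_i^2=\sum_{i\in S\setminus G}v_ib_i$. By \eqref{eq:ssc},
\[
\norm{\w^{t+1}-\w^*}_{\Sigma_0}^2\le\frac{\Lambda}{\lambda^2}\sum_{i\in S\setminus G}b_i^2 .
\]
For $t\ge1$ the proof above bounds the last sum by $4\Lambda\norm{\w^t-\w^*}_{\Sigma_0}^2$. Thus $\norm{\w^t-\w^*}_{\Sigma_0}\le(2\Lambda/\lambda)^{t-1}(\sqrt\Lambda/\lambda)\norm{\bb}_2$, which has the rate of \cite{SS19b}.
\end{remark}

\begin{remark}[The constant $2$ cannot be lowered]
Let $k\ge3$, $n=3k-3$, $p=1$, $x_i=1$ and $w^*=0$. Then $\Lambda=k$ and $\lambda=2k-3$, so $\lambda/\Lambda\to2$ as $k\to\infty$. Let the responses be $2k-3$ zeros, $k-1$ twos, and one value $4k-4$. Their mean is $w^1=2$. From any $w\in(1,2]$ the algorithm keeps all the twos and $k-2$ zeros, and moves to $(2k-2)/(2k-3)\in(1,2]$. It never approaches $w^*$. A Gaussian example of a bad fixed point, with $\alpha=0.8$, appears in \cite{SBRJ19}.
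\end{remark}

We now turn to random designs. Part (a) below is Theorem~4 of \cite{BJK15}, with $3$ in place of $10$ in the iteration count. Because of the scaling noted above, we state it in the norm $\norm{\cdot}_\Sigma$. The Euclidean error is at most $\lambda_{\min}(\Sigma)^{-1/2}$ times as large.

\begin{thm}\label{thm:gauss}
Let $\x_1,\dots,\x_n$ be independent $\mathcal N(\mathbf 0,\Sigma)$ vectors with $\Sigma$ positive definite. Let $\delta\in(0,1)$ and $n\ge C(p+\log\frac1\delta)$, where $C$ is a large enough absolute constant. With probability at least $1-\delta$, the following hold for all $\w^*$, all $\bb$ with $\norm{\bb}_0\le\beta n$, and all $t\ge1$.
\begin{enumerate}
\item[(a)] If $\beta\le\frac1{65}$, then \eqref{eq:ssc} holds with $\Sigma_0=\Sigma$, $\Lambda=n/4$ and $\lambda=3n/4$, so that $(1+\sqrt2)\Lambda/\lambda<\frac9{10}$. Moreover $\norm{\w^t-\w^*}_\Sigma\le2^{-t/2}\norm{\bb}_2/\sqrt n$, which is at most $\epsilon$ once $t\ge3\log\big(\norm{\bb}_2/(\sqrt n\,\epsilon)\big)$.
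\item[(b)] If $\beta\le\frac1{10}$, then $\norm{\w^t-\w^*}_\Sigma\le0.98^{\,t-1}\norm{\bb}_2/\sqrt n$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:gauss}. Part (b) uses \eqref{eq:key} directly, treating $S\triangle G$ as a single set of at most $2k$ points.

\appendix

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Let $g$ be a standard normal variable. Apply Lemma~\ref{lem:design} below to the vectors $\Sigma^{-1/2}\x_i$, with $\eta=0.001$. For a fixed $\tau\ge0$, with probability at least $1-\delta/2$, every $\z$ with $\norm{\z}_\Sigma=1$ and every $T\subseteq[n]$ satisfy
\begin{equation}\label{eq:gauss}
\frac1n\sum_{i=1}^n\ip{\x_i}{\z}^2\ge0.998,
\qquad
\frac1n\sum_{i\in T}\ip{\x_i}{\z}^2\le\frac{\tau|T|/n+\E(g^2-\tau)_++0.001}{0.998}.
\end{equation}
We use one value of $\tau$ for each part.

(a) Take $\tau=7$. Since $\tau(s-\tau)\le s^2/4$ and $\E g^4=3$, we have $\E(g^2-7)_+\le\frac3{28}$. Now $\frac7{65}+\frac3{28}<0.215$, so the second bound in \eqref{eq:gauss} is below $0.22$ when $|T|\le n/65$. By subtraction, the normalized sum over the complement of such a $T$ is at least $0.778$. Thus \eqref{eq:ssc} holds with $\Lambda=n/4$ and $\lambda=3n/4$. Theorem~\ref{thm:main} applies with $\rho^2=\frac12$ and bounds the error by $2^{-(t-1)/2}\norm{\bb}_2/\sqrt{3n}\le2^{-t/2}\norm{\bb}_2/\sqrt n$.

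(b) Take $\tau=a^2$ with $a=1.28$. The standard normal density $\phi$ and upper tail $Q$ satisfy $\phi(a)<0.176$ and $Q(a)>0.1$. Integration by parts gives $\E(g^2-a^2)_+=2a\phi(a)-2(a^2-1)Q(a)$, so
\[
\tfrac15a^2+\E(g^2-a^2)_+<\tfrac15+2a\phi(a)<0.651 .
\]
Hence the second bound in \eqref{eq:gauss} is below $0.654$ when $|T|\le n/5$, and the normalized sum over the complement of such a $T$ is at least $0.344$.

Inequalities \eqref{eq:fit} and \eqref{eq:key} were derived without any assumption on $X$. The first gives $0.344\,n\norm{\w^1-\w^*}_\Sigma^2\le\frac14\norm{\bb}_2^2$, so $\norm{\w^1-\w^*}_\Sigma\le\norm{\bb}_2/\sqrt n$. In the second, both $S\triangle G$ and the complement of $S\cap G$ have at most $2k\le n/5$ elements. Therefore
\[
0.344\norm{\w^{t+1}-\w^*}_\Sigma^2\le0.327\norm{\w^t-\w^*}_\Sigma^2\qquad(t\ge1),
\]
and $0.327/0.344<0.98^2$. \qed

\section{Subset Bounds for Random Designs}

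The corresponding estimates in \cite{BJK15} take a union bound over subsets. We avoid it with the inequality
\begin{equation}\label{eq:cvar}
\sum_{i\in T}s_i\le\tau|T|+\sum_{i=1}^n(s_i-\tau)_+ ,
\end{equation}
which follows from $s\le\tau+(s-\tau)_+$ and is familiar from conditional value-at-risk \cite{RU00}. The rest is the standard net argument.

For $j=1,2$, let $\norm{Y}_{\psi_j}=\sup_{q\ge1}q^{-1/j}(\E|Y|^q)^{1/q}$. These definitions give $\|Y^2\|_{\psi_1}\le2\norm{Y}_{\psi_2}^2$ and $\norm{Y-\E Y}_{\psi_1}\le2\norm{Y}_{\psi_1}$. We use two textbook facts.
\begin{itemize}
\item \emph{Nets} \cite[Lemmas 5.2 and 5.4]{V12}. For $0<\eta<\frac12$ there is a set $N$ of at most $(1+2/\eta)^p$ unit vectors in $\R^p$ such that $\norm{A}_2\le(1-2\eta)^{-1}\max_{\z\in N}|\z^\top A\z|$ for every symmetric matrix $A$.
\item \emph{Bernstein's inequality} \cite[Corollary 5.17]{V12}. If $Y_1,\dots,Y_n$ are independent and centered with $\norm{Y_i}_{\psi_1}\le L$, then $|\sum_iY_i|\ge\eta n$ has probability at most $2\exp(-cn\min\{\eta^2/L^2,\eta/L\})$, for an absolute constant $c>0$.
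\end{itemize}

\begin{lem}\label{lem:design}
Fix $\tau\ge0$, $\eta\in(0,\frac12)$ and $\delta\in(0,1)$. Let $\x_1,\dots,\x_n$ be independent copies of a random vector $\x\in\R^p$ such that, for all unit vectors $\z$,
\[
\E\ip{\x}{\z}^2=1,\qquad\norm{\ip{\x}{\z}}_{\psi_2}\le K,\qquad\E(\ip{\x}{\z}^2-\tau)_+\le m .
\]
There is a constant $C_{K,\eta}$ such that if $n\ge C_{K,\eta}(p+\log\frac1\delta)$, then with probability at least $1-\delta$,
\[
\|XX^\top-nI\|_2\le\frac{\eta n}{1-2\eta}
\qquad\text{and}\qquad
\|X_TX_T^\top\|_2\le\frac{\tau|T|+(m+\eta)n}{1-2\eta}\quad\text{for all }T\subseteq[n].
\]
\end{lem}

\begin{proof}
For $\z\in N$ put $s_i=\ip{\x_i}{\z}^2$. Since $0\le(s_i-\tau)_+\le s_i$, both $s_i$ and $(s_i-\tau)_+$ have $\psi_1$-norm at most $4K^2$ after centering. By Bernstein's inequality and a union bound over $N$, the inequalities
\[
\Big|\sum_{i=1}^ns_i-n\Big|\le\eta n
\qquad\text{and}\qquad
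\sum_{i=1}^n(s_i-\tau)_+\le(m+\eta)n
\]
hold for all $\z\in N$, except with probability at most $4(1+2/\eta)^pe^{-c'n}$, where $c'>0$ depends only on $K$ and $\eta$. This is at most $\delta$ if $C_{K,\eta}$ is large enough. When they hold, \eqref{eq:cvar} gives $\z^\top X_TX_T^\top\z\le\tau|T|+(m+\eta)n$ for all $\z\in N$ and all $T$ at once. The net bound, applied to $XX^\top-nI$ and to each $X_TX_T^\top$, finishes the proof.
\end{proof}

\begin{remark}[Sub-Gaussian designs]
Suppose also that $\E\ip{\x}{\z}^4\le\kappa$ for all unit $\z$; one may always take $\kappa=16K^4$. Choose $\tau=\frac12\sqrt{\kappa/\beta}$ and $m=\kappa/(4\tau)$, so that $\tau\beta+m=\sqrt{\kappa\beta}$. If $\beta<1/(9\kappa)$, this is less than $\frac13$. For $\eta$ small enough in terms of $\kappa\beta$, the lemma then gives \eqref{eq:ssc} with $2\Lambda<\lambda$. So Theorem~\ref{thm:main} also covers sub-Gaussian designs, with $\Sigma_0$ taken to be the second moment matrix.
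\end{remark}

\end{document}
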